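# A Simple Cost-Scaling Algorithm for Weighted Abstract Cut Packing

Claude

*Autonomous unpublished manuscript*

## Abstract

McCormick and Peis [MP11] gave the first combinatorial polynomial algorithm for Weighted Abstract Cut Packing (WACP), the packing problem dual to optimization over a Hoffman–Schwartz lattice polyhedron. We reprove their theorem with a different and simpler algorithm. As in their work, the data are integral, and the lattice is accessed through a separation oracle and through meets and joins. The algorithm keeps a feasible primal vector and a chain of tight cuts. It improves the chain by lowering one cut at a time, and an uncrossing inequality for two chains shows that such a move is always available. The running time is within the bound of [MP11] when lattice operations count as elementary steps and an oracle call takes at least linear time. The bound on the number of oracle calls does not depend on the costs.

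## 1 Introduction

### 1.1 Overview

Uncrossing is a standard way to prove that a linear program has integral optima, but it does not usually say how to find them. Lattice polyhedra are a prominent example. Hoffman and Schwartz [HS78] proved them totally dual integral, covering shortest paths, arborescences and polymatroid intersection in one theorem. Algorithms came much later. Frank [Fr99] treated monotone rank functions, and Fujishige and Peis [FP12] reduced the case of modular characteristic to submodular flow. General oracle methods such as [DVZ26] solve the linear programs, but they are geometric and do not by themselves give an integral dual.

McCormick and Peis [MP11] treat arbitrary supermodular ranks. Their main result (Theorem 3.3 there) is a combinatorial algorithm with running time

$$O\big((m\log C+m^2\log r_{\max}\,(m+\mathrm{CO}))\,(m\cdot \mathrm{CO}+h(m+h))\big), \tag{1}$$

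in the notation of Section 2.1. They relax the ranks by a parameter and solve a sequence of restricted problems. These are handled by Birkhoff's representation of a sublattice, generalized shortest paths, and a procedure for repairing packings.

We reach (1) without any of these ingredients, in the cost model stated in Section 2.1. The proof rests on two short uncrossing lemmas and does not assume the Hoffman–Schwartz theorem. Section 3.2 is needed only to sharpen a polynomial bound to (1). It contains our one appeal to an outside algorithm, successive shortest paths for ordinary network flow.

Several ideas are borrowed. The view of elements as intervals on a chain goes back to [HS78] and is central to [MP11]. Cost scaling is used in [MP11] and, for submodular flow, in [CF85]. Approximate complementary slackness is used as in Goldberg and Tarjan [GT90], and our moves resemble the pivots of Orlin's premultiplier algorithm [Or97]. The lattice expressions in Lemma 2.2 are those of the Schreier–Zassenhaus refinement. Showing that few scales matter follows the approach of [Ta85, Or93, RG94].

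### 1.2 The WACP Model

Let $E$ be a set of $m$ elements and $(\mathcal L,\preceq,\wedge,\vee)$ a finite lattice. Each member of $\mathcal L$, called a *cut*, carries a subset of $E$. We use the same letter for both, although different cuts may carry the same subset. We assume:

**(C1)** $Q\preceq Q'\preceq Q''$ implies $Q\cap Q''\subseteq Q'$.

**(C2)** $(Q\wedge Q')\cup(Q\vee Q')\subseteq Q\cup Q'$.

We are given costs $c\in\mathbb Z_+^E$ and a supermodular rank function $r:\mathcal L\to\mathbb Z_+$. Write $x(Q)=\sum_{e\in Q}x_e$ and $y(e)=\sum_{Q\ni e}y_Q$. To *solve WACP* is to find integral optimal solutions of

$$\text{(P)}\quad \min\{c^Tx : x(Q)\ge r(Q)\ \ \forall Q,\ x\ge0\},\qquad \text{(D)}\quad\max\{r^Ty : y(e)\le c_e\ \ \forall e,\ y\ge0\}.$$

## 2 Preliminaries

Adjoin a new least cut $\bot$ and a new greatest cut $\top$, both empty and of rank $0$. This preserves all assumptions. Put $\operatorname{gap}_x(Q)=x(Q)-r(Q)$, and call $Q$ *tight* if its gap is $0$.

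By (C1), an element of both $Q\wedge Q'$ and $Q\vee Q'$ lies in both $Q$ and $Q'$. Together with (C2), this shows that $\operatorname{gap}_x$ is submodular for $x\ge0$. In particular, the tight cuts of a feasible $x$ are closed under meets and joins.

By weak duality, a feasible $x$ and a vector $y\ge0$ are both optimal if $y$ is supported on tight cuts and

**(OPT)** $y(e)\le c_e$ for all $e$, with equality when $x_e>0$.

### 2.1 Accessing the Lattice via an Oracle

We use the oracle of [MP11]. Given $x\ge0$, it confirms that $x$ is feasible or returns an arbitrary violated cut, in time $\mathrm{CO}$. We assume $\mathrm{CO}\ge m$, the time needed to read $x$.

Meets, joins, and tests for membership and equality count as elementary steps, like arithmetic operations. (Uncrossing is also used without a separate charge in [MP11].) If these operations instead take polynomial time, our algorithm remains polynomial.

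As in [MP11], $C$ bounds the costs, $r_{\max}=\max_Q r(Q)$ is given, and $h$ bounds the number of distinct cuts in a chain of the original lattice. Logarithms in time bounds are at least $1$. If the vector with all entries $r_{\max}$ is infeasible, then some empty cut has positive rank, so (P) is infeasible and (D) is unbounded. We exclude this case with one oracle call.

### 2.2 Uncrossing with Chains

From now on a *chain* is a sequence $D=(D_t)_{t\in\mathbb Z}$ with $D_{t-1}\preceq D_t$, equal to $\bot$ for all small $t$ and to $\top$ for all large $t$. The indices are called *slots*. We store a chain as a list of its distinct cuts with their multiplicities.

By (C1), the set $I_D(e)=\{t: e\in D_t\}$ is an interval of slots. Its size $\ell_D(e)$ is the *mass* of $e$. Let $r[D]=\sum_t r(D_t)$. If $x$ is feasible, then $r[D]\le x^T\ell_D$, with equality exactly when every $D_t$ is tight.

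**Lemma 2.1.** *Let $z\ge0$. Suppose that $\operatorname{gap}_z$ vanishes on a chain and that $\operatorname{gap}_z(Q)<0$. Then $\operatorname{gap}_z((U\vee Q)\wedge V)<0$ for some consecutive members $U\preceq V$ of the chain.*

*Proof.* Submodularity gives $\operatorname{gap}_z((U\vee Q)\wedge V)\le \operatorname{gap}_z(U\vee Q)-\operatorname{gap}_z(V\vee Q)$. The right-hand sides sum to $\operatorname{gap}_z(Q)$. ∎

**Lemma 2.2.** *For chains $D$ and $A$, define*

$$G_t=D_t\wedge(D_{t-1}\vee A_{t-1}),\qquad H_t=A_t\wedge(A_{t-1}\vee D_t).$$

*Then $D_{t-1}\preceq G_t\preceq D_t$ and $A_{t-1}\preceq H_t\preceq A_t$, so $G$ and $H$ are chains. Moreover:*

*(i) $r[G]+r[H]\ge r[D]+r[A]$.*

*(ii) If $I_D(e)\not\subseteq I_A(e)$, then $\ell_G(e)\le\ell_D(e)$. If $I_A(e)\not\subseteq I_D(e)$, then $\ell_H(e)\le\ell_A(e)$.*

*Proof.* The order relations are immediate. Put $J_t=D_t\vee A_t$. Supermodularity gives

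$$r(D_t)+r(J_{t-1})\le r(G_t)+r(D_t\vee A_{t-1}),$$
$$r(A_t)+r(D_t\vee A_{t-1})\le r(H_t)+r(J_t).$$

Summing both over $t$ proves (i).

For (ii), let $I_D(e)=[a,b)\neq\emptyset$ and suppose that $\ell_G(e)>\ell_D(e)$. By (C1), $I_G(e)\subseteq[a,b]$, so $e\in G_a\cap G_b$. Since $e\notin D_b$, (C2) gives $e\in J_{b-1}$. Then $G_a\preceq J_{a-1}\preceq J_{b-1}$ gives $e\in J_{a-1}$. Since $e\notin D_{a-1}$, (C2) gives $e\in A_{a-1}$. Finally, $A_{a-1}\preceq A_{b-1}\preceq J_{b-1}$ gives $e\in A_{b-1}$. Thus $[a-1,b-1]\subseteq I_A(e)$, which proves the first statement.

For the second, apply the same argument to the chains $(A_t)$ and $(D_{t+1})$. If $I_A(e)=[a,b)\ne\emptyset$ and $\ell_H(e)>\ell_A(e)$, it gives $[a,b]\subseteq I_D(e)$. ∎

## 3 Outer Framework of the Algorithm

**Idea of the algorithm:** A *state* $(x,D)$ consists of an integral feasible vector $x$ and a chain $D$ of tight cuts. At scale $\Delta$ every slot has weight $\Delta$, so the mass of $e$ should be near the *target* $\gamma_e=c_e/\Delta$. We decrease $\Delta$ while keeping the total deviation from (OPT) at $O(m^2)$ slots. Once $\Delta$ is small, sampling the chain periodically gives an exact integral solution.

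Put $K=32m^2$. An element is *dormant* until its target reaches $K$, and is then made *active*. A dormant element has $x_e=r_{\max}$ and occurs in no cut of $D$. By (C2), the cuts avoiding the dormant elements form a sublattice, and only these cuts can be violated. So we may work in this sublattice and ignore the dormant coordinates.

The *error* of an active element is

$$|\ell_D(e)-\gamma_e|\ \text{ if } x_e>0,\qquad \max\{0,\ell_D(e)-\gamma_e\}\ \text{ if } x_e=0.$$

The error of a state is the sum of these errors. Section 4 provides the following subroutine, which we call REFINE.

**Lemma 3.1.** *Let $(x^0,D^0)$ be a state with error at most $8m^2$ for targets $\gamma_e\ge m$. Suppose that each active $e$ satisfies*

$$\ell_{D^0}(e)\ge m,\qquad\text{or}\qquad x^0_e=0\ \text{ and }\ \gamma_e\ge K. \tag{2}$$

*Then in $O(m^3(m+\mathrm{CO})\log r_{\max}+h)$ time we can find a state $(x,D)$ with error at most $2m^2$ such that*

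$$D^0_{t-K}\preceq D_t\preceq D^0_t\quad\text{for all }t. \tag{3}$$

Condition (2) is automatic when $\gamma_e\ge K$, since then $x^0_e>0$ implies $\ell_{D^0}(e)\ge K-8m^2$.

### 3.1 Detailed Algorithm

**Initialization:** Let $\Delta$ be the least of $1,4,16,\dots$ that exceeds $C$. All elements are dormant, and $D$ consists of $\bot$ and $\top$.

**General step:** Repeat the following until $\Delta\le1/K$. Each repetition begins and ends with error at most $2m^2$.

*Rescale.* Divide $\Delta$ by $4$ and replace every slot by four copies. The error is now at most $8m^2$. Call REFINE.

*Activate.* Process each dormant $e$ with $c_e/\Delta\ge K$ in turn.

1. By binary search, lower $x_e$ to the least integer that keeps $x$ feasible. If this is $0$, go to 4.
2. Let $z$ be $x$ with $x_e$ decreased by one. The oracle returns a cut $Q$ violated by $z$, which must be tight for $x$. Hence all the cuts $(D_{t-1}\vee Q)\wedge D_t$ are tight for $x$. By Lemma 2.1, one of them contains $e$. Insert $m$ copies of it between $D_{t-1}$ and $D_t$.
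3. Give $e$ the successive targets $3m^2,6m^2,\dots$, the last one being $c_e/\Delta$, and call REFINE for each. Stop early if a call ends with $x_e=0$.
4. Set $\gamma_e=c_e/\Delta$. This does not increase the error.

The calls in 3 satisfy the hypotheses of Lemma 3.1. The first starts with $\ell_D(e)=m$ and error at most $2m^2+m^2+3m^2$. Each later one starts with $\ell_D(e)\ge3m^2-2m^2\ge m$ and error at most $5m^2$. Since $c_e/\Delta<4K$, an activation takes $O(1)$ calls.

**Rounding:** Now $N=1/\Delta$ is an integer with $K\le N<4K$, and $\gamma=Nc$. Elements that are still dormant have cost $0$ and mass $0$. For each residue $\rho$ modulo $N$, let $y^\rho$ be the integral packing formed by the cuts $D_t\ne\bot,\top$ with $t\equiv\rho$.

An interval of $Nc_e$ slots meets each residue class exactly $c_e$ times. So the number of residues for which $e$ violates (OPT) is at most the error of $e$. As $2m^2<N$, some $y^\rho$ satisfies (OPT). Find it by trying all residues, in $O(m^3+h)$ time, and return $x$ and $y^\rho$.

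There are $O(\log(mC))$ scales and at most $m$ activations. This already gives a polynomial algorithm:

**Theorem 3.1.** *The algorithm solves WACP with $O(m+\log C)$ calls to REFINE. In the model of Section 2.1, it takes $O((m+\log C)(m^3(m+\mathrm{CO})\log r_{\max}+h))$ time.*

### 3.2 A Faster Algorithm via Skipping Scales

To reach (1) when $\log C$ is large, we try to avoid the call to REFINE in *Rescale* by changing only the multiplicities of the cuts already in the chain.

**Refit:** Choose nonnegative real multiplicities for these cuts that minimize the error, subject to changing each multiplicity and each mass by at most $3K$. If the minimum exceeds $m^2$, the refit *fails*, and we leave $D$ unchanged and call REFINE. Otherwise, round down the partial sums of the new multiplicities, adopt the resulting chain, and skip REFINE.

Every multiplicity and mass is a difference of two partial sums. So rounding preserves the constraints, which have integer bounds, and leaves the error at most $m^2+m\le2m^2$.

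For the same reason, the minimization is the dual of an ordinary min-cost circulation problem. It has $O(h)$ nodes, $O(m+h)$ uncapacitated arcs for the constraints, and at most $2m$ unit-capacity arcs for the objective. Take the current partial sums as potentials and saturate the unit arcs of negative reduced cost. The total excess is then at most $2m$. The successive shortest path algorithm finds an optimal flow and optimal potentials with at most one shortest path computation per unit of excess [AMO93, Section 9.7]. So a refit takes $O(mh(m+h))$ time.

**Lemma 3.2.** *The refit fails at only $O(m+h)$ scales.*

*Proof.* The *weight* of a cut other than $\bot,\top$ is $\Delta$ times its multiplicity. Let $y^*$ be the vector of weights just before *Rounding*. We show that a refit can fail only when $\Delta$ is close to one of a few numbers determined by $c$ and $y^*$.

List the distinct cuts of the final chain in order. Give $\bot$ position $0$, and let the positions of consecutive cuts $U,V$ differ by $1+|U\triangle V|$. By (C1), $\top$ has position $n\le 2m+h+1$. Form the following list of pairs $(M,s)$:

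- $(c_e,1)$ and $(|c_e-y^*(e)|,1)$, for each element $e$;
- $(M_B,|B|^2)$, for each dyadic interval of integers $B=[i2^j,(i+1)2^j)\subseteq(0,n)$. Here $M_B$ is the largest $y^*$-weight of a cut with position in $B$, or $0$ if there is none.

Let $\sigma(\Delta)$ be the sum of $sM$ over the pairs with $M\le4K\Delta$. We claim that, for a sufficiently small absolute constant $\varepsilon>0$, failure at scale $\Delta$ implies $\sigma(\Delta)>\varepsilon K\Delta$. Given the claim, the number of failures is at most

$$\sum_{(M,s)}\ \sum_{\Delta\ge M/(4K)}\min\Big\{1,\frac{sM}{\varepsilon K\Delta}\Big\}=\sum_{(M,s)}O(1+\log s)=O\Big(m+\sum_{j\ge0}\frac{n(1+j)}{2^j}\Big)=O(m+h),$$

because $\Delta$ runs through powers of $4$.

To prove the claim, suppose that the refit fails although $\sigma=\sigma(\Delta)\le\varepsilon K\Delta$. Let $y$ be the current weights. We construct a solution of the refit problem from $y^*$.

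*First, $y^*$ is close to $y$.* By (3), we have both $D^0_{t-K}\preceq D_t\preceq D^0_t$ and $D_t\preceq D^0_t\preceq D_{t+K}$. So REFINE changes each multiplicity, and by (C1) each mass, by at most $K$. An element $e$ activated at this or a later scale $\Delta'$ has $K\Delta'\le c_e<4K\Delta$, so its activation changes each $y_Q$ and each $y(f)$ by $O(c_e)$. Hence all the differences $|y^*_Q-y_Q|$ and $|y^*(e)-y(e)|$ are at most

$$K\Delta+3K\Big(\frac{\Delta}{4}+\frac{\Delta}{16}+\cdots\Big)+O(\sigma)=2K\Delta+O(\sigma). \tag{4}$$

For small $\varepsilon$ this is at most $3K\Delta$.

*Second, $y^*$ has small error.* Measure errors using the current $x$ and the current active set, and multiply them by $\Delta$. The error of $e$ under $y^*$ is either $0$ or $|c_e-y^*(e)|$. By (4), it is at most $8m^2\Delta+3K\Delta\le4K\Delta$. So these errors sum to at most $\sigma$.

*Third, $y^*$ can be moved onto the current chain.* Call a cut *heavy* if it is $\bot$ or $\top$ or has $y^*$-weight above $4K\Delta$. By (4), all heavy cuts occur in the current chain. Obtain $y'$ from $y^*$ by moving the weight of every other cut $Q$ to the heavy cut nearest in position, at distance $d_Q$. Discard any weight moved to $\bot$ or $\top$.

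The position of $Q$ lies in a dyadic interval $B$ with $d_Q/2<|B|\le d_Q$. This interval contains no position of a heavy cut, and it is used by at most $|B|$ cuts. Therefore $\sum_Q y^*_Qd_Q\le2\sigma$. Cuts at distance $d$ differ in at most $d$ elements, so $2\sigma$ bounds both the total weight moved and $\sum_e|y'(e)-y^*(e)|$.

By (4), for small $\varepsilon$ the multiplicities $y'/\Delta$ satisfy the constraints of the refit. Their error is at most $3\sigma/\Delta\le m^2$, a contradiction. ∎

**Theorem 3.2.** *In the model of Section 2.1, the algorithm with refits solves WACP with $O(m^3(m+h)\log r_{\max})$ oracle calls, in time*

$$O\big(m^3(m+h)(m+\mathrm{CO})\log r_{\max}+mh(m+h)\log(mC)\big).$$

*This is within the bound (1).*

*Proof.* There are $O(\log(mC))$ refits and, by Lemma 3.2, $O(m+h)$ calls to REFINE. Each of these calls uses the oracle $O(m^3\log r_{\max})$ times (Section 4.5). This gives both bounds.

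Since $\mathrm{CO}\ge m$, we have $m(m+h)\le m\cdot\mathrm{CO}+h(m+h)$, so the first term is within (1). The second term is $O((m\log C+m^2)\,h(m+h))$, which is also within (1). ∎

## 4 Solving the Refinement Problem

It remains to prove Lemma 3.1. Number the elements $1,\dots,m$, and let $e$ *own* the slots $t\equiv e\pmod m$. For active $e$, let $T_e$ be the set of slots in $I_D(e)$ that $e$ owns, and put

$$\kappa_e=|T_e|,\qquad w_e=\lfloor\gamma_e/m\rfloor\ge1.$$

Then $|\ell_D(e)-m\kappa_e|<m$. The purpose of ownership is that changing one cut $D_t$ affects only one count $\kappa_e$, that of the owner of $t$. Call an active element $e$

- *high* if $\kappa_e>w_e$;
- *low* if $\kappa_e\le w_e$ and $x_e>0$;
- *settled* if $\kappa_e\le w_e+1$ and, in case $x_e>0$, also $\kappa_e\ge w_e$.

A settled element has error at most $2m$, so it suffices to settle all active elements. An unsettled element is high or low, as is every active element with $x_e>0$.

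Starting from $(x^0,D^0)$, we make *moves* while some element is unsettled. A move may change $x$, and it then lowers a single cut $D_t$. Its outline is:

**Step 1:** Choose a suitable shift $A$ of the initial chain $D^0$.

**Step 2:** Uncross $D$ with $A$, obtaining a tight candidate $G_t$ to replace each $D_t$.

**Step 3:** Search for a slot where this replacement is allowed.

**Step 4:** If the search runs into a cycle, change $x$ along the cycle until some cut can be lowered.

Every move will keep $(x,D)$ a state, preserve (3), and obey two rules:

**(R1)** $x_e$ increases only when $e$ is high.

**(R2)** $T_e$ does not gain a slot while $e$ is high, and does not lose one while $e$ is low.

A superscript $0$ denotes initial values. Let $\delta_e\ge0$ be the least integer such that $\kappa^0_e\le w_e+1+\delta_e$ and, if $x^0_e>0$, also $\kappa^0_e\ge w_e-\delta_e$. Then $m(\delta_e-1)$ is at most the initial error of $e$, so $\sum_e\delta_e\le9m$.

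**Lemma 4.1.** *After any sequence of such moves:*

*(i) $\kappa_e\le\max\{\kappa^0_e,w_e+1\}$.*

*(ii) If $e$ is high or low, then $\kappa_e\ge\min\{\kappa_e^0,w_e\}\ge1$.*

*(iii) If $e$ is unsettled, then $T_e$ contains one of the first $\delta_e$ slots of $T^0_e$.*

*Proof.* Part (i) follows from (R2).

For (ii), first suppose that $\kappa^0_e=0$. By (2), $x^0_e=0$ and $w_e\ge K/m$. If $T_e$ contained two slots $t$ and $t+K$, then $D_t\preceq D^0_t\preceq D_{t+K}$ would put $t$ in $T^0_e$. So $\kappa_e\le K/m$ at all times. Thus $e$ is never high, and by (R1) it is never low. This proves the second inequality.

The first inequality is clear for high $e$. By (R1), a low element either has been low throughout, or last became low by ceasing to be high, when $\kappa_e=w_e$. By (R2), its count has not dropped since.

For (iii), if $\kappa_e>w_e+1$, then $e$ has been high throughout. So $T_e\subseteq T^0_e$, and at most $\delta_e-1$ slots have been lost. Otherwise $e$ is low with $\kappa_e<w_e$, so it has been low throughout. Then $\emptyset\ne T^0_e\subseteq T_e$ and $\delta_e\ge1$. ∎

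### 4.1 Step 1: Choosing the Shift

Choose an integer $k$ with $9m\le k\le31m$ such that

- $T_e\not\subseteq T^0_e+km$ for every high or low $e$, and
- $T^0_e+km\not\subseteq T_e$ for every active $e$ with $x^0_e>0$.

Such a $k$ exists. All these sets are progressions with difference $m$, and the sets on the left are nonempty by Lemma 4.1. For a given $e$, the first condition excludes at most $\max\{0,\kappa^0_e-\kappa_e+1\}$ values of $k$. The second excludes at most $\max\{0,\kappa_e-\kappa^0_e+1\}$. By Lemma 4.1, each of these numbers is at most $\delta_e+2$. So at most $22m$ of the $22m+1$ candidates are excluded, and we find $k$ in $O(m)$ time by marking them.

Put $A_t=D^0_{t-km}$.

### 4.2 Step 2: Uncrossing the Two Chains

Let $G$ and $H$ be the chains obtained from $D$ and $A$ in Lemma 2.2. Since $km+1\le K$, we have $D^0_{t-K}\preceq G_t$. So replacing $D_t$ by any cut between $G_t$ and $D_t$ leaves a chain that satisfies (3).

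**Lemma 4.2.** *(i) Every $G_t$ is tight for $x$.*

*(ii) $\ell_G(e)\le\ell_D(e)$ if $e$ is high, and $\ell_G(e)=\ell_D(e)$ if $e$ is low.*

*(iii) If $e$ is unsettled and $a$ is the first slot of $I_D(e)$, then $e\notin G_a$.*

*Proof.* By Step 1 and Lemma 2.2(ii), $\ell_G(e)\le\ell_D(e)$ for all high or low $e$, and $\ell_H(e)\le\ell_A(e)$ whenever $x^0_e>0$. The chain $D$ is tight for $x$, the chain $A$ is tight for $x^0$, and both vectors are feasible. So Lemma 2.2(i) gives

$$r[D]+r[A]\ \le\ r[G]+r[H]\ \le\ x^T\ell_G+(x^0)^T\ell_H\ \le\ x^T\ell_D+(x^0)^T\ell_A\ =\ r[D]+r[A].$$

Equality holds throughout, which proves (i) and (ii).

For (iii), let $a^0$ be the first slot of $I_{D^0}(e)$. By Lemma 4.1(iii), there is a slot $u<a^0+9m^2$ with $e\in D_u\cap D^0_u$. Then $a\le u$, so $a-1-km<a^0$ and $e\notin A_{a-1}$. By (C2), $e$ is not in $J=D_{a-1}\vee A_{a-1}$. Since $G_a\preceq J\preceq D^0_u$, (C1) gives $e\notin G_a$. ∎

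### 4.3 Step 3: Finding an Unblocked Slot

Call a slot $t$ *blocked* if replacing $D_t$ by $G_t$ would break (R2). This means that its owner is low and lies in $D_t\setminus G_t$, or is high and lies in $G_t\setminus D_t$.

Let $e$ own a blocked slot, and let $I_D(e)=[a,b)$. By (C1), $(a,b)\subseteq I_G(e)\subseteq[a,b]$. So the blocked slot is $a$ if $e$ is low, and $b$ if $e$ is high. In both cases Lemma 4.2(ii) forces $I_G(e)=(a,b]$, that is,

$$e\in G_t\iff e\in D_{t-1}\qquad\text{for all }t. \tag{5}$$

Thus $D_t$ and $G_t$ differ on $e$ at exactly two slots, $a$ and $b$, and they differ there in opposite directions. Define the *successor* of the blocked slot to be the other of these two.

Start at the slot given by Lemma 4.2(iii) for some unsettled element, and follow successors. If we reach an unblocked slot $t$, replace $D_t$ by $G_t$. This completes the move.

### 4.4 Step 4: Updating Along a Cycle

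Otherwise we find a cycle of blocked slots $t_1,\dots,t_q$, with indices read modulo $q$. Their owners $e_1,\dots,e_q$ are distinct, since an element blocks at most one slot. Define $p\in\{0,\pm1\}^E$ to be $+1$ on the high $e_i$, $-1$ on the low $e_i$, and $0$ elsewhere.

Among these elements, $D_{t_i}$ and $G_{t_i}$ differ only on $e_i$ and $e_{i-1}$. The first contributes $-1$ to $p(D_{t_i})-p(G_{t_i})$, and the second contributes $+1$. At slots outside the cycle, $D_t$ and $G_t$ agree on every $e_i$. Together with (5), this gives $p(D_t)=p(G_t)=p(D_{t-1})$ for all $t$. So $p$ vanishes on the whole chain

$$\cdots\preceq D_{t-1}\preceq G_t\preceq D_t\preceq G_{t+1}\preceq\cdots. \tag{6}$$

Each $e_i$ lies in a tight cut of (6). Hence $x_{e_i}\le r_{\max}$, and $p$ has a negative entry. Let $\mu\in[0,r_{\max}]$ be the largest real number for which $x'=x+\mu p$ is feasible. All cuts of (6) are tight for $x'$. We replace $x$ by $x'$, which obeys (R1), and lower a cut as follows.

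**Case 1: $x'_{e_i}=0$ for some low $e_i$.** Then $\mu=x_{e_i}$ is an integer, and $t_i$ is no longer blocked. Replace $D_{t_i}$ by $G_{t_i}$.

**Case 2: otherwise.** By the maximality of $\mu$, some cut $Q$ with $p(Q)<0$ is tight for $x'$. Apply Lemma 2.1 to (6), with $z=x'+\eta p$ for a small $\eta>0$. It gives consecutive members $U\preceq V$ such that the tight cut $Q'=(U\vee Q)\wedge V$ has $p(Q')<0$.

We have $U\preceq Q'\preceq V$, and each $e_j$ occurs somewhere in (6). So by (C1), $Q'$ agrees with $U$ and $V$ on every $e_j$ on which they agree with each other. It follows that $(U,V)=(G_{t_i},D_{t_i})$ for some $i$. Moreover, the only way to have $p(Q')<0$ is for $Q'$ to agree with $D_{t_i}$ on $e_i$ and with $G_{t_i}$ on $e_{i-1}$.

Then $p(Q')=-1$, so $\mu=\operatorname{gap}_x(Q')$ is an integer. Replace $D_{t_i}$ by $Q'$. This obeys (R2), because the owner $e_i$ is unaffected.

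Since $\mu$ is an integer in both cases, binary search finds it with $O(\log r_{\max})$ oracle calls. In Case 2, one more call at $x'+p/m$ supplies $Q$. Indeed, a cut violated there has $0\le\operatorname{gap}_{x'}(Q)<-p(Q)/m\le1$, so it is tight for $x'$ and has $p(Q)<0$.

### 4.5 Counting the Moves

*Proof of Lemma 3.1.* Every move changes whether $e\in D_t$ for some slot $t$ and some element $e$ that was high or low when the move began. By Lemma 4.1(ii), $I_{D^0}(e)=[a^0,b^0)$ is nonempty.

By (3) and (C1), $e\notin D_t$ whenever $t<a^0$ or $t\ge b^0+K$, and $e\in D_t$ whenever $a^0+K\le t<b^0$. So the slot of the move satisfies

$$t\in[a^0,a^0+K)\cup[b^0,b^0+K). \tag{7}$$

The successive values of $D_t$ decrease in the lattice. So by (C1), each pair $(e,t)$ changes at most twice. Hence there are at most $4mK=O(m^3)$ moves, after which every active element is settled.

It remains to bound the work per move. We maintain the ends of each interval $I_D(e)$. We compute $G_t$ and the candidates for $Q'$ only at the at most $m+1$ slots visited in Step 3, and we recognize $Q'$ by two membership tests. The chain $H$ is never computed. The visited slots also satisfy (7), because $G$ satisfies (3). So we only access slots within distance $K$ of the ends of the initial intervals. These $O(m^3)$ slots can be kept in an array, at a one-time cost of $O(m^3+h)$.

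A move therefore takes $O(\log r_{\max})$ oracle calls and $O((m+\mathrm{CO})\log r_{\max})$ time. ∎

## 5 Final Thoughts

Since the algorithm constructs an integral optimal packing for every $c\in\mathbb Z_+^E$, it also reproves total dual integrality of (P). The factor $\log r_{\max}$ in its running time comes only from binary searches, and $\log C$ enters only through refits, which do not call the oracle. The algorithm is nevertheless only weakly polynomial. We have not treated the other variants of lattice polyhedra raised in [MP11], with submodular ranks or with $\{0,\pm1\}$ matrices. It would be interesting to know whether Lemma 2.2 has a useful analogue for them.

## References

[AMO93] R. K. Ahuja, T. L. Magnanti, J. B. Orlin. *Network Flows*. Prentice Hall, 1993.

[CF85] W. H. Cunningham, A. Frank. A primal-dual algorithm for submodular flows. *Math. Oper. Res.* 10 (1985).

[DVZ26] D. Dadush, L. A. Végh, G. Zambelli. On finding exact solutions of linear programs in the oracle model. arXiv:2606.11820; preliminary version in SODA 2022.

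[FP12] S. Fujishige, B. Peis. Lattice polyhedra and submodular flows. *Japan J. Indust. Appl. Math.* 29 (2012).

[Fr99] A. Frank. Increasing the rooted-connectivity of a digraph by one. *Math. Programming* 84 (1999).

[GT90] A. V. Goldberg, R. E. Tarjan. Finding minimum-cost circulations by successive approximation. *Math. Oper. Res.* 15 (1990).

[HS78] A. J. Hoffman, D. E. Schwartz. On lattice polyhedra. In *Combinatorics (Keszthely, 1976)*, North-Holland, 1978.

[MP11] S. T. McCormick, B. Peis. A primal-dual algorithm for weighted abstract cut packing. In *IPCO 2011*, Springer.

[Or93] J. B. Orlin. A faster strongly polynomial minimum cost flow algorithm. *Oper. Res.* 41 (1993).

[Or97] J. B. Orlin. A polynomial time primal network simplex algorithm for minimum cost flows. *Math. Programming* 78 (1997).

[RG94] T. Radzik, A. V. Goldberg. Tight bounds on the number of minimum-mean cycle cancellations and related results. *Algorithmica* 11 (1994).

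[Ta85] É. Tardos. A strongly polynomial minimum cost circulation algorithm. *Combinatorica* 5 (1985).
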